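# The Minimax Noise Sensitivity with a Fixed Number of Spare Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—A $k$-sparse $n$-vector is observed through $m=k+r$ linear measurements with i.i.d. Gaussian coefficients, in Gaussian noise of unknown power. Reeves and Donoho showed that three spare measurements keep the minimax noise sensitivity finite. We ask how large it is when the number $r$ of spare measurements stays fixed. The known lower bound is polynomial in $n$, while the known upper bound is roughly $\binom nk^{2/r}$.**

**For every fixed $r\ge2$ and $k/n\to\varepsilon\in(0,1)$, we prove that the growth is exponential and find its exact rate. The rate is given by the $L^{1+2/r}$ norm of a one-dimensional Gaussian operator, and it is strictly below the rate obtained by counting supports. For $r=2$ it has a closed form involving the polylogarithm of order $1/2$, and in this case we also show that maximum likelihood is exponentially worse than minimax.**

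## I. INTRODUCTION

Suppose that a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries is observed through
$$y=Ax+\sigma w, \tag{1}$$
where the $m\times n$ matrix $A$ and the vector $w$ have independent $N(0,1)$ entries. The decoder sees $A$ and $y$ and knows $k$, but not $\sigma$.

With $m=k$ measurements, every support of size $k$ fits the data exactly. With $m=k+1$ and no noise, $x$ is determined almost surely. Reeves and Donoho [1] proved that for $m\ge k+3$ the mean-squared error can be kept below a multiple of $\sigma^2$, uniformly in $x$ and $\sigma$. The smallest such multiple is the minimax noise sensitivity.

This paper asks how large that multiple is when $r=m-k$ is held fixed. A natural guess is that the $r$ spare measurements must single out one of $\binom nk$ supports, which takes a signal-to-noise ratio of $\binom nk^{2/r}$. To exponential order, this is the upper bound in [1].

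The guess is too large by an exponential factor. Although all supports fit the first $k$ measurements, they can be usefully ranked, even when nothing is known about the nonzero entries. We determine exactly how much this saves. For example, if $m=k+2$ and $k/n\to\varepsilon\in(0,1)$, the minimax noise sensitivity is $e^{n\Lambda+o(n)}$ with
$$\Lambda=\min_{0<z<1}\Big\{(1-\varepsilon)\log\sum_{j\ge1}\frac{z^j}{\sqrt j}-\log z\Big\}. \tag{2}$$

### A. Problem Formulation

Let $B_n(k)$ be the set of $n$-vectors with at most $k$ nonzero entries, and let $|\cdot|$ be the Euclidean norm. For $q\ge1$ define
$$M^*_{n,q}(m,k)=\inf_g\ \sup_{x\in B_n(k)}\ \sup_{\sigma>0}\ \mathbb E\Big(\frac{|g(A,y)-x|}{\sigma\sqrt n}\Big)^q,$$
where $g$ is measurable and the expectation is over $A$ and $w$. The minimax noise sensitivity is $M_n^*=M^*_{n,2}$. Giving the entries of $A$ variance $1/m$ multiplies it by $m$ and changes no exponent.

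Limits in $n$ are taken in the regime
$$m=k+r,\qquad k/n\to\varepsilon\in(0,1),\qquad r\text{ and }q\in[1,r]\text{ fixed}. \tag{3}$$
We put $\rho=q/r\in(0,1]$ and $p=1+\rho$. Logarithms are natural, and $H$ is the binary entropy. We write $\varphi_v$ for the $N(0,vI)$ density in the relevant dimension, with $\varphi=\varphi_1$.

### B. Relation to Previous Work

The closest work is [1]. For fixed $r\ge3$, its analysis of maximum likelihood (ML) gives $M_n^*\le e^{2nH(\varepsilon)/r+o(n)}$. Its non-asymptotic lower bound reveals the support to the decoder, and is infinite for $r\le1$ but only polynomial for $r\ge2$. We know of no earlier superpolynomial lower bound for $r\ge2$ in regime (3).

Most other work takes $m-k$ proportional to $n$. Donoho, Maleki and Montanari [2] evaluate the noise sensitivity of $\ell_1$ methods. Wu and Verdú [3] find the optimal phase transition for i.i.d. signals, and the Lipschitz constant of their decoder grows exponentially as the transition is approached. The replica formula for i.i.d. signals was proved, under conditions on the prior, in [4], [5]. Verzelen [6] obtains minimax lower bounds of the form $\exp(ck\log(en/k)/m)$, which stay bounded in regime (3). Pointwise regularity of the inverse of a generic projection is studied in [7].

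Our proof borrows several ideas. Bounding a probability by a fractional power of a union bound is due to Gallager [8], and the link between moments of ranks and Rényi entropy is due to Arikan [9]. Estimation by pairwise contests follows Birgé [10]. Adding one measurement at a time with a conditional central limit theorem follows [4], [11]. For spin glasses, the simple behavior of moments of order above one was established by Talagrand [12]. Our main tool, Lemma 6, is a statement of this kind for Gaussian projections of an arbitrary measure on a ball.

## II. THE MINIMAX EXPONENT

The exponent is defined by a problem on the real line. Let $\psi=\varphi/\|\varphi\|_p$, and for $\lambda>0$ set
$$\kappa_\rho(\lambda)=\sup\big\{\|b\psi+f*\varphi\|_p^p:\ b\ge0,\ f\ge0,\ b^p/\lambda+\|f\|_p^p=1\big\}.$$
The number $b$ corresponds to a zero entry of the signal, and the function $f\in L^p(\mathbb R)$ to a nonzero entry. Define
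$$\Lambda(\rho,\varepsilon)=\inf_{\lambda>0}\{\log\kappa_\rho(\lambda)-(1-\varepsilon)\log\lambda\}. \tag{4}$$

Our main result is proved in Section IV.

**Theorem 1.** *In regime (3),*
$$\lim_{n\to\infty}\frac1n\log M^*_{n,q}(k+r,k)=\Lambda(q/r,\varepsilon).$$
*In particular, $M_n^*(k+r,k)=e^{n\Lambda(2/r,\varepsilon)+o(n)}$ for each fixed $r\ge2$.*

For $\rho=1$ the problem can be solved explicitly. This covers the squared error at $m=k+2$, the case left undecided in [1], and the unsquared error at $m=k+1$.

**Theorem 2.** *For $\varepsilon\in(0,1)$, $\Lambda(1,\varepsilon)$ equals the right-hand side of (2).*

*Proof:* Let $\Phi$ be convolution with $\varphi$ on $L^2(\mathbb R)$. Then $\kappa_1(\lambda)$ is the norm of $\Phi^2+\lambda\langle\psi,\cdot\rangle\psi$. This is a rank-one perturbation of an operator with spectrum $[0,1]$. A number $1/z>1$ lies in its spectrum exactly when
$$\frac1\lambda=\langle\psi,(z^{-1}-\Phi^2)^{-1}\psi\rangle=\sum_{j\ge1}z^j\frac{\varphi_{2j}(0)}{\varphi_2(0)}=\sum_{j\ge1}\frac{z^j}{\sqrt j}.$$
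The last sum increases from $0$ to $\infty$ on $(0,1)$. Hence there is exactly one such $z$, and $\kappa_1(\lambda)=1/z$. Substitute in (4). ∎

Expression (2) is also the growth rate of the sum of $(j_1\cdots j_{n-k})^{-1/2}$ over positive integers with $j_1+\dots+j_{n-k}=n$. That sum is the partition function of a Gaussian random walk pinned to zero at $n-k$ of $n$ times [13].

The next result compares the exponent with the support count for every $\rho$.

**Proposition 3.** *For $\rho\in(0,1]$ and $\varepsilon\in(0,1)$, we have $\Lambda(\rho,\varepsilon)>0$ and*
$$\rho H(\varepsilon)-\tfrac\varepsilon2\log(1+\rho)\le\Lambda(\rho,\varepsilon)\le\rho\Lambda(1,\varepsilon)<\rho H(\varepsilon). \tag{5}$$
*For fixed $\rho$, the gap in the first inequality is $O(\varepsilon^{1+\rho})$ as $\varepsilon\to0$.*

*Proof:* A Gaussian integral gives $\alpha:=\|\psi^\rho*\varphi\|_{p/\rho}=p^{-1/(2p)}$. Testing $b\psi+f*\varphi$ against $\psi^\rho$, which has unit norm in $L^{p/\rho}$, gives $\kappa_\rho(\lambda)\ge(\lambda^{1/\rho}+\alpha^{p/\rho})^\rho$. Inserting this in (4) proves the first inequality. Thus $\Lambda>0$ for small $\varepsilon$. Also $\Lambda$ is concave in $\varepsilon$ by (4), and nonnegative because $\kappa_\rho(\lambda)\ge\max(1,\lambda)$. Hence it is positive on $(0,1)$.

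The second inequality follows from Theorem 1 and $M^*_{n,q}\le(M^*_{n,r})^{q/r}$, with $r\ge1/\rho$ and $q=\rho r$. For the third, take $z=\varepsilon$ in (2) and use $\sum z^j/\sqrt j<z/(1-z)$.

Finally, let $\theta=\|f\|_p$ and $\lambda=1+\alpha^p\varepsilon^{-\rho}$. The inequality $(s+t)^p\le s^p+ps^\rho t+t^p$ and Young's inequality give
$$\|b\psi+f*\varphi\|_p^p\le b^p+p\alpha b^\rho\theta+\theta^p\le(1+\rho\varepsilon)(b^p+\lambda\theta^p).$$
So $\Lambda\le\rho\varepsilon+\varepsilon\log\lambda$, which proves the last assertion. ∎

## III. A LOWER BOUND FOR MAXIMUM LIKELIHOOD

For a $k$-set $S$, let $\mathbb R^S$ be the vectors supported in $S$, let $A_S$ be the corresponding columns, and let $P_S$ project onto their span. Let $u_S\in\mathbb R^S$ be the least-squares fit and $e_S=|y-Au_S|$ its residual. Writing $d=|x_{S^c}|$ and $\zeta=Ax_{S^c}$, we have
$$u_S=x_S+A_S^\dagger(\zeta+\sigma w),\qquad e_S=|(I-P_S)(\zeta+\sigma w)|. \tag{6}$$
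The ML estimator returns the fit with the smallest residual. At $m=k+2$ it pays for almost every support.

**Theorem 4.** *If $m=k+2\le n$, the worst-case noise sensitivity of ML is at least $\frac1n\big[\binom nk-1-k(n-k)\big]$.*

*Proof:* Let $x$ be the indicator of a $k$-set $S_0$, and fix $S$ with $|S\setminus S_0|\ge2$. Selecting $S$ costs squared error at least $d^2$. It therefore suffices to show
$$\liminf_{\sigma\to0}\sigma^{-2}\,\mathbb P[\text{ML selects }S]\ge d^{-2}. \tag{7}$$

Condition on $w$, on $P_S\zeta$, and on the restriction of $A$ to $x_{S^c}^\perp$. The remaining variable $(I-P_S)\zeta$ is a two-dimensional Gaussian with covariance $d^2I$. Write it as $\sigma\xi$. For fixed $\xi$ and $\sigma\to0$, the matrix $A$ tends to a matrix $A^*$ with $A^*(x-u)=0$, where $u=x_S+A_S^\dagger\zeta$.

The vector $u\in\mathbb R^S$ and the restriction of $A^*$ to $x_{S^c}^\perp$ have a joint density. Hence $A^*$ is almost surely injective on any prescribed subspace of dimension at most $m$ that does not contain $x-u$.

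This applies to $\mathbb R^{S_0}$. It also applies to $\operatorname{span}(x,\mathbb R^{S'})$ for $S'\ne S,S_0$. Indeed, that span contains $u$ with positive probability only if it contains $\mathbb R^S$. This would force $S\setminus S'=S_0\setminus S'$ to be a single index, and so $|S\setminus S_0|\le1$.

Thus each such $e_{S'}$ has a positive limit, while $e_{S_0}/\sigma\to W$ with $W^2\sim\chi_2^2$. ML eventually selects $S$ whenever $|\xi+(I-P_S)w|<W$. This disc has mean area $2\pi$, and the density of $\xi$ is asymptotic to $\sigma^2/(2\pi d^2)$. Fatou's lemma gives (7). ∎

By Theorem 1 and (5), ML is therefore exponentially worse than minimax when $m=k+2$ and $k/n\to\varepsilon\in(0,1)$.

## IV. PROOF OF THEOREM 1

Throughout, $n$ is large. Constants may depend on $q,r,\varepsilon$ and on auxiliary parameters that are fixed before $n\to\infty$. An event is *negligible* if its probability is $O(e^{-Cn})$ for every $C$.

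For a finite measure $\mu$ on $\mathbb R^j$, let $|\mu|$ be its mass and $B\mu$ its image under a linear map $B$. Scalars act by dilation in this notation. Define
$$J(\mu)=c_p^{-j}\|\mu*\varphi\|_p^p,\qquad c_p=\int_{\mathbb R}\varphi^p.$$
This quantity is unchanged by translations and isometric embeddings. If $V$ is the trace of the covariance of $\mu/|\mu|$, then
$$e^{-\rho V/2}|\mu|^p\le J(\mu)\le|\mu|^p. \tag{8}$$
The upper bound is Young's inequality. For the lower bound, center $\mu$, test $\mu*\varphi$ against $\varphi^\rho$, and apply Jensen's inequality.

If $B$ has $j$ rows and $[B;B']$ denotes a stacked matrix, then
$$J([B;B']\mu)=c_p^{-j}\int(B\mu*\varphi)(y)^p\,J(B'\mu_y)\,dy, \tag{9}$$
where $\mu_y$ is the probability measure proportional to $\varphi(y-Bx)\mu(dx)$. We will use three elementary facts.

- **(F1)** $J(\sqrt t\,\mu)$ is nonincreasing in $t$, by (8) and (9).
- **(F2)** If $\mu$ lives on a ball of bounded radius and $A$ is Gaussian with at most $n$ rows, then $J(A\mu)\le e^{O(n)}\mathbb EJ(A\mu)$, by (8) and Jensen's inequality. Removing a negligible event therefore reduces $\mathbb EJ(A\mu)$ by at most half.
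- **(F3)** In dimension at most $n$, if $|\delta|\le1/n$ and $v$ is bounded away from zero, then $\varphi_v(y+\delta)\le C\varphi_{(1+1/n)v}(y)$.

Let $\nu$ be Lebesgue measure on the disjoint union of the spaces $\mathbb R^S$ with $|S|=k$. For $f\ge0$ we regard $f\nu$ as a measure on $\mathbb R^n$. Put
$$N=N(n,k)=\sup_{f\ge0}\frac{c_p^kJ(f\nu)}{\int f^p\,d\nu},\qquad \Delta=(k/e)^{k/2}.$$
Let $T_l$ be a gamma variable with shape $\rho l/2$ and rate $\rho/2$, so that $\mathbb ET_l=l$. By Stirling's formula, up to a constant between $n^{-C}$ and $n^C$, the density of $T_k$ is
$$\Delta^{-\rho}\,t^{\rho k/2-1}e^{-\rho t/2}. \tag{10}$$

The following lemmas are proved in Sections IV-C to IV-E. In Lemmas 6 and 7, $A$ is a standard Gaussian matrix with $k$ rows.

**Lemma 5.** *In regime (3), $\frac1n\log N\to\Lambda:=\Lambda(\rho,\varepsilon)$. Moreover, for each $\eta>0$ there is $a>0$ such that, for large $n$, some $f\ge0$ with $\int f^pd\nu=1$ satisfies $c_p^kJ(f\nu)\ge e^{n(\Lambda-\eta)}$ and is supported on vectors having $k$ entries of modulus in $[a,1/a]$.*

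**Lemma 6.** *Fix $\rho\in(0,1]$ and $R<\infty$. Uniformly over $1\le k\le n$ and all nonzero finite measures $\mu$ on a ball of radius $R$ in $\mathbb R^n$,*
$$\log\mathbb EJ(A\mu)=\log\mathbb EJ(\sqrt{T_k}\,\mu)+o(n).$$

**Lemma 7.** *Fix $v>0$. Let $f\in L^p(\nu)$ be nonnegative with bounded support. Let $\mu$ be obtained from a measure $\mu_0\le f\nu$ by moving mass a distance at most $n^{-2}$. Then, uniformly in $f$ and $\mu$,*
$$\int\mu(dx)\,\mathbb E\Big(\int_{|u-x|\le2}\varphi_v(A(x-u))f(u)\,\nu(du)\Big)^\rho\le e^{o(n)}N\Delta^{-\rho}\int f^pd\nu.$$

### A. Upper bound

We use the following minimax theorem [14], [15]. For a dominated family, a compact metric action space, and a nonnegative lower semicontinuous loss, the minimax risk over randomized rules is the supremum of the Bayes risks of finitely supported priors. We apply it to the one-point compactification of $\mathbb R^n$, with infinite loss at infinity. Randomization can be removed because $q\ge1$.

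Fix $\eta\in(0,1/2)$ and a finitely supported prior $\Pi$ on $(x,\sigma)$. It suffices to construct an estimator with Bayes risk at most $e^{4\eta n+o(n)}N$, uniformly in $\Pi$. Attach to each atom a $k$-set $S_0$ containing the support of $x$, and write $u_0,e_0$ for $u_{S_0},e_{S_0}$. Note that $e_0\le\sigma|w|$.

*Step 1: The estimator.* A *scale* is a number $s=e^{j/n}$ with $j\in\mathbb Z$. It is *active* for $(x,\sigma)$ if $\tau/2\le s\le e^{2n^2}\tau$ for some $\tau\in\{\sigma,|x_1|,\dots,|x_n|\}$. Each atom has $O(n^4)$ active scales.

For each scale, partition every $\mathbb R^S$ into cubes $Q$ of side $b=sn^{-3}$. Let $\Pi_s(S,Q)$ be the prior probability that $s$ is active, $S_0=S$, and $x\in Q$. For $i=0,1,2$, define weights $F_i\ge0$ at this scale by
$$F_i(S,u)^p=b^{-k}\sum_Q\Pi_s(S,Q)\,\mathbf 1\{u\in Q+[-ib/n,ib/n]^S\}.$$
Then $F_{i+1}(S,u')\ge F_i(S,u)$ whenever $|u-u'|\le sn^{-4}$, and
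$$\int F_2^p\,d\nu\le e^4\,\Pi(s\text{ is active}). \tag{11}$$

Each pair $S\ne S'$ holds a contest at the scale $s$ with $s\le|u_S-u_{S'}|<e^{1/n}s$. If
$$\max(e_S,e_{S'})>\min\{sn^{-6},\,2^n\min(e_S,e_{S'})\},$$
the smaller residual wins. Otherwise the larger value of $F_1(S,u_S)/e_S^r$ wins. Ties are broken in a fixed order.

Let $\mathcal R(S)$ be the largest distance from $u_S$ to a fit that defeats it, or zero if there is none. Our estimate $\hat x$ is a fit minimizing $\mathcal R$. If $\hat x\neq u_0$, one of the two defeats the other. In all cases, therefore,
$$|\hat x-u_0|\le\mathcal R(S_0). \tag{12}$$

*Step 2: Exceptional supports.* Fix an atom and a set $S$. By (6), with $0/0=0$,
$$d\le|u_S-x|\le(d+\sigma)X_S,\qquad X_S=1+\|A_S^\dagger\|\big(|P_S\zeta|/d+|w|\big). \tag{13}$$
The quantity $\|A_S^\dagger\|_F^2$ is a sum of $k$ inverse $\chi^2_{r+1}$ variables. Hence $X_S(1+|w|)$ has polynomially bounded moments of each order below $r+1$.

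Call $S$ *bad* if $|w|>n$, or $X_S>e^{n^2}$, or
$$\det(\eta^2kI+A_S^TA_S)>e^{6\eta n}\Delta^2.$$
This determinant has mean
$$\sum_j\binom kj(\eta^2k)^j\frac{m!}{(r+j)!}\le m!\,e^{2\eta k},$$
and its logarithm is a $(1/\eta)$-Lipschitz function of $A_S$. Gaussian concentration and Markov's inequality give $\mathbb P[S\text{ bad}]\le e^{-cn^2}$.

Any $S$ that defeats $S_0$ has $e_S\le2^n\sigma|w|$. Given $A_S$, $P_S\zeta$ and $w$, this has probability at most
$$\min\{1,2^n\sigma|w|/d\}^r\le\Big(\frac{2^n\sigma(1+|w|)}{d+\sigma}\Big)^q.$$
By (13) and Hölder's inequality,
$$\mathbb E\big[|u_S-x|^q;\ S\text{ is bad and defeats }S_0\big]\le\sigma^qe^{-c'n^2}.$$

Call $S$ *lucky* if $e_S\le2^{-n}n\sigma$. As in [1, Lemma 7], (6) shows that $e_S^2\sim(d^2+\sigma^2)\chi_r^2$, independently of $u_S$. Thus
$$\mathbb E\big[|u_S-x|^q;\ S\text{ lucky}\big]\le n^{O(1)}2^{-n}\sigma^q.$$

Let $\mathcal F_s$ be the event that $s\ge n^7(\sigma+|u_0-x|)$ and that $S_0$ is defeated at scale $s$ by a set that is neither bad nor lucky. This forces $s$ to be active: use (13) with $\tau=\max(\sigma,\max_{i\notin S}|x_i|)$. Sum the two exceptional bounds over at most $2^n$ sets. Since $\mathbb E|u_0-x|^q\le n^{O(1)}\sigma^q$, (12) gives
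$$\sigma^{-q}\,\mathbb E|\hat x-x|^q\le n^{O(1)}+C\sum_{s\text{ active}}(s/\sigma)^q\,\mathbb P[\mathcal F_s]. \tag{14}$$

*Step 3: One scale.* Rescaling the signal and the noise, we may take $s=1$. For an atom at which this scale is active, put $F_*=F_0(S_0,x)>0$.

On $\mathcal F_1$ we have $e_0\le n\sigma\le n^{-6}$, and the winning set has $e_S>2^{-n}e_0$. It must therefore have won by the weighted rule, so
$$e_S\le n^{-6},\qquad e_S^r\le(n\sigma)^rF_1(S,u_S)/F_*.$$

Consider the ellipsoid of points $u\in\mathbb R^S$ with
$$|A(u-u_S)|^2+\eta^2k|u-u_S|^2\le ne_S^2.$$
Let $\omega_k$ be the volume of the unit $k$-ball. Since $S$ is not bad, the ellipsoid has volume at least $\omega_k(\sqrt n\,e_S)^ke^{-3\eta n}/\Delta$. Its points satisfy $|u-u_S|\le n^{-4}$, $\big||u-x|-1\big|\le2/n$, and
$$|y-Au|\le\sqrt{n+1}\,e_S\le\ell(u):=\min\big\{n^{-5},\ n^2\sigma(F_2(S,u)/F_*)^{1/r}\big\}.$$
Integrating $|y-Au|^{-k}$ over the ellipsoid shows that
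$$\mathbf 1_{\mathcal F_1}\le\frac{2e^{3\eta n}\Delta}{\omega_k}\int_{||u-x|-1|\le2/n}\frac{\mathbf 1\{|y-Au|\le\ell(u)\}}{|y-Au|^k}\,\nu(du). \tag{15}$$

Write $A=\sqrt{1-\eta^2}A'+\eta A''$ with independent standard Gaussian matrices. Condition on $A'$ and $w$. We may assume $\sigma|w|\le n^{-6}$, since otherwise $\mathcal F_1$ fails. The vector $y-Au$ is then Gaussian with mean $\sqrt{1-\eta^2}A'(x-u)+\sigma w$ and covariance $\eta^2|x-u|^2I$.

Put $v=(1+\eta)\eta^2$, and note that $(1-\eta^2)(1+\eta)>1$. By (F3), the density of $y-Au$ on $\{|Y|\le n^{-5}\}$ is at most $Ce^{\eta n}\varphi_v(A'_k(x-u))$, where $A_k'$ consists of the first $k$ rows of $A'$. In $\mathbb R^m$ we have
$$\int_{|Y|\le\ell}|Y|^{-k}dY=\frac{m\omega_m}{r}\ell^r,\qquad \omega_m\le2^r\omega_k.$$
Therefore (15) yields
$$\mathbb P[\mathcal F_1\mid A',w]\le n^{O(1)}e^{4\eta n}\Delta\,\frac{\sigma^r}{F_*}\int_{|u-x|\le2}\varphi_v(A_k'(x-u))F_2(u)\,\nu(du). \tag{16}$$

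A probability is at most its own $\rho$th power. We may thus raise the right side of (16) to the power $\rho$, which turns $\sigma^r$ into $\sigma^q$.

Let $\mu$ place mass $\Pi(x,\sigma)F_*^{-\rho}$ at $x$ for each atom at which the scale is active. The atoms assigned to $(S,Q)$ contribute total mass $b^kF_*^pF_*^{-\rho}=\int_QF_0\,d\nu$. So $\mu$ arises from $F_0\nu\le F_2\nu$ by moving mass within cubes of diameter at most $n^{-2}$. Lemma 7 and (11) now give, for every scale,
$$\mathbb E_\Pi\big[\mathbf 1\{s\text{ active}\}(s/\sigma)^q\,\mathbb P[\mathcal F_s]\big]\le e^{4\eta n+o(n)}N\,\Pi(s\text{ is active}).$$

The probabilities on the right sum to $O(n^4)$. By (14), the Bayes risk is at most $e^{4\eta n+o(n)}N$. Lemma 5 and $\eta\to0$ give the upper bound.

### B. Lower bound

Fix $\eta\in(0,1)$ and take $f,a$ from Lemma 5. Put $\mu=f\nu$, draw $x$ from $f^p\nu$, and let $S_0$ be its support. In this subsection $A,w$ refer to the first $k$ measurements, and $A^+,y^+$ to the last $r$.

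Suppose an estimator satisfies $\mathbb E|g-x|^q\le M\sigma^q$ for all $\sigma$. Thresholding it at $a/2$ gives a support estimate with $\mathbb P[\hat S\ne S_0]\le CM\sigma^q$. We condition on $\|A^+\|\le n$, which at most doubles this bound.

*Step 1: The estimator ranks the supports.* Let $\Omega\subset\mathbb R^r$ be the centered ball of radius $n^2$. For $0\le j<n$, put $\sigma_j=2^{-j/r}$. Given $A,A^+,w$ and $z\in\mathbb R^k$, let $\mathcal L_j(z)$ consist of the $k$-sets $S$ for which
$$\operatorname{vol}\{y^+\in\Omega:\ \hat S(z+\sigma_jw,\,y^+)=S\}\ge\sigma_j^r/4.$$
Let $\mathcal L_n(z)$ contain all $k$-sets. The regions above are disjoint, so $|\mathcal L_j(z)|\le n^{O(1)}2^j$.

At noise level $\sigma_j$, given $x,A,A^+,w$, the vector $y^+$ has density at most $\sigma_j^{-r}$ and lies in $\Omega$ with probability at least $3/4$. If $S_0\notin\mathcal L_j(Ax)$, the conditional probability of error is therefore at least $1/2$. Hence
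$$\mathbb P[S_0\notin\mathcal L_j(Ax)]\le CM2^{-\rho j}.$$
The ranks $G_S(z)=\min\{2^j:S\in\mathcal L_j(z)\}$ consequently satisfy
$$\sum_SG_S(z)^{-1}\le n^{O(1)},\qquad \mathbb E\,G_{S_0}(Ax)^\rho\le1+CnM. \tag{17}$$

Call $S$ *regular* if $|\det A_S|\ge e^{-2\eta n}\Delta$, and let $\mu_A$ be the part of $\mu$ on regular supports. The measure $A\mu_A$ has density $\sum_Sh_S$, summed over regular $S$, where $h_S(z)=f(S,A_S^{-1}z)/|\det A_S|$. Hölder's inequality gives
$$\Big(\sum_Sh_S\Big)^p\le\Big(\sum_SG_S^{-1}\Big)^\rho\sum_SG_S^\rho h_S^p.$$
Integrating, changing variables, and using (17), we obtain
$$\mathbb E\|A\mu_A\|_p^p\le n^{O(1)}e^{2\eta n}\Delta^{-\rho}(1+M). \tag{18}$$

*Step 2: Restoring the other supports.* Write $A=\sqrt{1-\beta^2}A'+\beta A''$ with independent standard Gaussian matrices and $\beta=n^{-4}$. Let $l=\lfloor\sqrt n\rfloor$.

The number $|\det A_S|$ is the product of the distances from each column to the span of the preceding ones. The first $k-l$ distances are independent variables $\chi_i$ with $l<i\le k$. For every fixed $\theta>0$, we have $\mathbb E\prod_i(\chi_i/\sqrt i)^{-\theta}\le n^{O(1)}$.

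Let $\mathcal B$ be the event that these $k-l$ distances have product below $e^{-\eta n}\Delta$ for some $S$, or that $\|A-A'\|>n^{-2}$. Markov's inequality and a union bound show that $\mathcal B$ is negligible. So is the event $\mathbb P[\mathcal B\mid A']>1/4$.

Given $A'$ and the preceding columns, each of the last $l$ distances is below $\beta/(4l)$ with probability at most $1/(4l)$. Moreover $(\beta/(4l))^l\ge e^{-\eta n}$. Outside a negligible set of $A'$, it follows that every $S$ satisfies
$$\mathbb P\big[S\text{ is regular and }\|A-A'\|\le n^{-2}\ \big|\ A'\big]\ge1/2.$$

Put $v=\eta k$, and recall that $\mu$ lives on the centered ball of radius $\sqrt n/a$. For such $A'$, (F3) gives the pointwise bound
$$A'\mu*\varphi_v\le C\,\mathbb E[A\mu_A*\varphi_{(1+1/n)v}\mid A'].$$
The dilated measure $v^{-1/2}\mu$ lives on a ball of bounded radius. Thus (F2), Jensen's inequality and Young's inequality yield
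$$\mathbb E\|A'\mu*\varphi_v\|_p^p\le C\,\mathbb E\|A\mu_A\|_p^p. \tag{19}$$

*Step 3: Evaluation.* By Lemma 6, (F1) and (10),
$$\begin{aligned}\mathbb E\|A'\mu*\varphi_v\|_p^p&=v^{-\rho k/2}c_p^k\,\mathbb EJ(A'v^{-1/2}\mu)\\&\ge e^{-o(n)}v^{-\rho k/2}\,\mathbb P[T_k\le v]\,c_p^kJ(\mu)\\&\ge\Delta^{-\rho}e^{n(\Lambda-2\eta)-o(n)}.\end{aligned}$$
With (18) and (19), this gives $1+M\ge e^{n(\Lambda-4\eta)-o(n)}$. The positivity of $\Lambda$ in Proposition 3 did not use Theorem 1. Letting $\eta\to0$ therefore proves the lower bound. ∎

### C. Proof of Lemma 5

View $K(b,f)=b\psi+f*\varphi$ as an operator on $L^p(\{*\}\sqcup\mathbb R)$, where $*$ has unit mass. Then $N(n,k)$ is the $p$th power of the norm of $K^{\otimes n}$ restricted to functions on the points with exactly $k$ real coordinates. Each support contributes an operator of norm one, so $1\le N\le\binom nk^\rho$. Tensor products give
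$$N(n+n',k+k')\ge N(n,k)N(n',k').$$

In particular, $N(n,k)\ge N(n_0,k_0)^j$ whenever $jk_0\le k$ and $j(n_0-k_0)\le n-k$. It follows that $\frac1n\log N$ has a limit $\Lambda_0(\varepsilon)$, that $\Lambda_0$ is concave, and that $N\le e^{n\Lambda_0(k/n)}$. Since $0\le\Lambda_0\le\rho H$, it is continuous on $[0,1]$.

Applying the definition of $\kappa_\rho$ in one coordinate at a time gives $N\le\kappa_\rho(\lambda)^n\lambda^{-(n-k)}$. Conversely, splitting $(b,f)^{\otimes n}$ according to $k$ gives
$$\|K(b,f)\|_p^{pn}\le(n+1)^\rho\max_k\{N(n,k)\lambda^{n-k}\}\,\big(b^p/\lambda+\|f\|_p^p\big)^n.$$
Therefore
$$\log\kappa_\rho(\lambda)=\max_{0\le\varepsilon\le1}\{\Lambda_0(\varepsilon)+(1-\varepsilon)\log\lambda\},$$
and Legendre duality gives $\Lambda_0=\Lambda$.

For the last assertion, take $n_0$ large, $k_0/n_0$ close to $\varepsilon$, and a nearly extremal function for $N(n_0,k_0)$. By monotone convergence, we may restrict it to entries of modulus in $[a,1/a]$, with $a\le1/2$. Take the largest tensor power that fits into $(n,k)$, and fill the remaining coordinates with the indicator of $*$ or of $[1,2]$. Each remaining coordinate costs a bounded factor, and their proportion can be made arbitrarily small. ∎

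### D. Proof of Lemma 6

Let $A_j$ be the first $j$ rows of $A$, put $T_0=0$, and define
$$\mathcal E_j=\mathbb EJ\big([A_j;\sqrt{T_{k-j}}\,I]\mu\big),$$
with $T_{k-j}$ independent of $A$. We must compare $\mathcal E_0$ with $\mathcal E_k$.

Let $j_0=\max(0,k-\lceil n^{3/4}\rceil)$. By (8), (9) and Jensen's inequality, both $\mathcal E_{j_0}$ and $\mathcal E_k$ are within a factor $e^{O(n^{3/4})}$ of $\mathbb EJ(A_{j_0}\mu)$. It thus suffices to show that $\mathcal E_{j+1}/\mathcal E_j\to1$ uniformly when $l=k-j\ge n^{3/4}$.

Put $t=e^\theta$ and
$$h=\frac{\rho l+n}2\theta-\frac\rho2t+p\log\int\varphi(y-A_jx)\,e^{-t|u-x|^2/2}\mu(dx).$$
Let $\tilde{\mathbb E}$ denote expectation over $(A_j,y,u,\theta)$ with density proportional to $e^h$, relative to the law of $A_j$ and Lebesgue measure. Let $\tilde\mu$ be the probability measure on $x$ proportional to the integrand, with expectation $\langle\cdot\rangle$ and variance $\operatorname{Var}$. By (9) and the ratio of the two gamma densities,
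$$\frac{\mathcal E_{j+1}}{\mathcal E_j}=\gamma_l\,\tilde{\mathbb E}\Big[(l/t)^{\rho/2}\,\mathbb E_aJ(a^T\tilde\mu)\Big], \tag{20}$$
where $a\sim N(0,I_n)$ and
$$\gamma_l=\frac{\Gamma(\rho l/2)}{\Gamma(\rho(l-1)/2)}\,(\rho l/2)^{-\rho/2}\to1.$$

*Step 1: Concentration.* Define $z=\sqrt t(u-x)$ and $\bar z=\langle z\rangle$. Let $\Sigma$ be the covariance of $z$ under $\tilde\mu$, and put $V=t^{-1}\operatorname{tr}\Sigma\le R^2$. Set
$$D=2\partial_\theta h=\rho(l-t)+n-p\langle|z|^2\rangle,\qquad L=p|\bar z|^2+\operatorname{tr}\Sigma-n.$$
Since $\mu$ has bounded support, the tilted law has Gaussian tails in $u$ and gamma tails in $t$. This justifies the integrations by parts below.

Integration by parts in $\theta$ gives $\tilde{\mathbb E}[D\xi]=-2\tilde{\mathbb E}[\partial_\theta\xi]$. Taking $\xi=1$ and $\xi=D$, we obtain
$$\tilde{\mathbb E}\big[D^2+p\operatorname{Var}(|z|^2)\big]=2(\rho l+n)\le4n. \tag{21}$$

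Next fix $t$ and take gradients with respect to $\sqrt t\,u$. Then $\nabla h=-p\bar z$ and $\nabla\bar z=I-\Sigma$, so $\tilde{\mathbb E}[L\xi\mid t]=\tilde{\mathbb E}[\bar z\cdot\nabla\xi\mid t]$. With $U=\tilde{\mathbb E}[\bar z^T(I-\Sigma)\bar z]$, we have
$$\tilde{\mathbb E}[L\mid t]=0,\qquad \tilde{\mathbb E}[L|\bar z|^2]=2U,\qquad \tilde{\mathbb E}L^2=pU+\tilde{\mathbb E}\|I-\Sigma\|_F^2. \tag{22}$$
The first two identities come from $\xi=1$ and $\xi=|\bar z|^2$. For the third, $\xi=L$ gives $\tilde{\mathbb E}L^2=2pU+\tilde{\mathbb E}[\bar z\cdot\nabla\operatorname{tr}\Sigma]$. Integrating the divergence of $e^h(I-\Sigma)\bar z$ shows that the last term equals $\tilde{\mathbb E}\|I-\Sigma\|_F^2-pU$.

The first identity in (22) implies $pU\le p\tilde{\mathbb E}|\bar z|^2\le n$. Now multiply
$$pL+D=p\rho|\bar z|^2+\rho(l-t-n)$$
by $L$ and take expectations. This gives
$$p\tilde{\mathbb E}L^2+\tilde{\mathbb E}[DL]=2p\rho U\le2\rho n.$$
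By (21) and the Cauchy–Schwarz inequality, $\tilde{\mathbb E}L^2=O(n)$. The same equation then gives $|U|=O(n)$. Together with (21) and (22), this shows that
$$\tilde{\mathbb E}\big[\|\Sigma\|_F^2+\bar z^T\Sigma\bar z+\operatorname{Var}(|z-\bar z|^2)\big]=O(n), \tag{23}$$
where we used $\operatorname{Var}(|z-\bar z|^2)\le2\operatorname{Var}(|z|^2)+8\bar z^T\Sigma\bar z$.

Finally,
$$D+L=\rho\big(l-t(1+V)\big). \tag{24}$$
Since $l\ge n^{3/4}$, it follows that $t(1+V)/l\to1$ in probability.

*Step 2: The new row.* Let $X,X'$ be independent samples from $\tilde\mu$ with the mean subtracted. By (23) and (24), both $\langle||X|^2-V|\rangle$ and $\langle|X\cdot X'|\rangle$ tend to zero in probability.

Given $a$, let $g_a$ be the density of $a\cdot X$ plus independent standard Gaussian noise. Plancherel's identity gives
$$\mathbb E_a\|g_a-\varphi_{1+V}\|_2^2=\frac1{2\pi}\int e^{-s^2}\Big\langle e^{-s^2|X-X'|^2/2}-2e^{-s^2(|X|^2+V)/2}+e^{-s^2V}\Big\rangle ds,$$
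which tends to zero in probability. The $L^1$ distance is at most two, so the convergence also holds in $L^p$. Hence
$$\mathbb E_aJ(a^T\tilde\mu)-(1+V)^{-\rho/2}\to0$$
in probability, and the integrand in (20) tends to one in probability.

That integrand is at most $(l/t)^{\rho/2}$. The identities $\tilde{\mathbb E}[D/t]=2\tilde{\mathbb E}[1/t]$ and $\tilde{\mathbb E}[L/t]=0$, together with (24), give
$$\Big(1-\frac2{\rho l}\Big)\tilde{\mathbb E}[l/t]\le1+R^2.$$
The integrand is therefore uniformly integrable, and (20) tends to one. Every bound depended only on $\rho$ and $R$. ∎

### E. Proof of Lemma 7

First suppose that $f$ lives on a ball of fixed radius. Since $B_n(k)$ is a cone, a change of variables gives
$$c_p^kJ\big(\sqrt{t/v}\,(f\nu)\big)\le N\,(t/v)^{-\rho k/2}\int f^pd\nu.$$
For $t\le1$, (8) shows that the left side is at most a constant times its value at $t=1$. By (10), $\mathbb E\min(1,T_k^{-\rho k/2})\le n^{O(1)}\Delta^{-\rho}$. Lemma 6 then yields
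$$\mathbb E\|A(f\nu)*\varphi_v\|_p^p\le e^{o(n)}N\Delta^{-\rho}\int f^pd\nu, \tag{25}$$
uniformly for $v$ in compact subsets of $(0,\infty)$.

For general $f$, fix $R>2$ and $\beta\in(0,1)$. For each center $c\in\mathbb R^n$, let $f_c$ be the restriction of $f$ to the ball of radius $R$ about $c$. Let $\mu_c$ be the restriction of $\mu$ to the ball of radius $R-2$, and put $Z_v=A(f_c\nu)*\varphi_v$. For $x$ in the smaller ball, the inner integral in the lemma is at most $Z_v(Ax)$.

The function $\log Z_v(y)+|y|^2/(2v)$ is convex. Two applications of Jensen's inequality give $Z_v^\rho\le e^{\beta n}\,(Z_v^\rho*\varphi_{\beta v})$. Hence, by Hölder's inequality,
$$\mathbb E\int Z_v(Ax)^\rho\mu_c(dx)\le e^{\beta n}\big(\mathbb E\|A\mu_c*\varphi_{\beta v}\|_p^p\big)^{1/p}\big(\mathbb E\|Z_v\|_p^p\big)^{\rho/p}.$$

If $\|A\|\le n$, then (F3) gives $A\mu_c*\varphi_{\beta v}\le CZ_{(1+1/n)\beta v}$. The event $\|A\|>n$ can be removed by (F2). By (25), the right side above is therefore at most
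$$e^{\beta n+o(n)}N\Delta^{-\rho}\int f_c^p\,d\nu.$$
Integrating over $c$ proves the desired inequality with an extra factor $e^{\beta n}(R/(R-2))^n$. Since $\beta$ and $R$ were arbitrary, the lemma follows. ∎

## V. DISCUSSION

We have found the exponential growth rate of the minimax noise sensitivity for Gaussian matrices, proportional sparsity, and any fixed number $r\ge2$ of spare measurements. For $\varepsilon=0.2$ and $r=2$, the minimax exponent is about $0.438$, whereas that of ML is at least $H(0.2)\approx0.500$. For $\varepsilon=0.5$ the two values are about $0.568$ and $0.693$.

For small $\varepsilon$, Proposition 3 says that the sensitivity behaves like $\binom nk^{2/r}(1+2/r)^{-k/2}$. In particular, its exponent is not proportional to $1/r$. A heuristic explains the second factor. Given $k$ noiseless measurements of a unit vector $x$, the exact fit on a disjoint support has norm at most one with probability about $e^{-|Ax|^2/2}$. Ranking fits by their norm thins the competitors by this factor, and its $\rho$th moment is $(1+\rho)^{-k/2}$. That moment is dominated by exponentially rare matrices that shrink $x$.

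Several questions remain open. Our upper bound uses exhaustive search and a minimax theorem, so it does not supply an explicit minimax rule. We have not determined the subexponential factors, and we have proved that ML is suboptimal only for $r=2$.
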